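# Beyond Gap-Visitation: The Price of Near-Optimal Actions in PAC Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The gap-visitation complexity of Wagenmaker, Simchowitz and Jamieson charges $1/\epsilon^2$ episodes for every near-optimal state-action pair. We study how far this charge can be lowered. Consider contextual bandits with $S$ equally likely states, a fixed number of actions, and gaps $O(\epsilon)$. Outside explicit degenerate cases, we show that the best bound expressible through gaps and visitation probabilities is
$$\Theta\big(S^{1-1/k}\log^{1/k}(1/\delta)/\epsilon^2\big),$$
where $k$ is the least degree of a polynomial certificate for the distribution of the gaps. One algorithm attains this rate for every $k$. With two actions, Gauss quadrature computes $k$, and the exponents of $S$ are $\frac12,\frac56,\frac9{10},\frac{13}{14},\dots$ and $1$. At constant confidence, earlier upper and lower bounds for these instances were a factor of $S$ apart.

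We also show that in any tabular MDP with unique optimal actions, the charge can be dropped in favor of a bound scaling as $\sum 1/(\Delta\epsilon)$. When there are ties, it cannot be reduced to any smaller power of the number of near-optimal pairs, even if that sum is added.

## 1 Introduction

A PAC learner has two jobs. It must discard the actions that are clearly inferior, and it must confirm that the actions it could not tell apart are good enough. Wagenmaker, Simchowitz and Jamieson (2022) price these jobs separately. Their algorithm, Moca, finds an $\epsilon$-optimal policy in $\widetilde O(H^2\,\mathcal C(\mathcal M,\epsilon)\log\frac1\delta)$ episodes plus a lower-order term, where
$$\mathcal C(\mathcal M,\epsilon)=\underbrace{\sum_{h=1}^H\inf_\pi\max_{s,a}\min\Big\{\frac1{w^\pi_h(s,a)\widetilde\Delta_h(s,a)^2},\frac{W_h(s)^2}{w^\pi_h(s,a)\epsilon^2}\Big\}}_{\mathcal C_1(\mathcal M,\epsilon)}+\frac{H^2|\mathrm{OPT}(\epsilon)|}{\epsilon^2}$$
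is the *gap-visitation complexity*. Section 3 recalls the notation.

The first term responds closely to the gaps and the dynamics. The second only counts near-optimal pairs, and its authors ask whether it is needed. Tirinzoni et al. (2023) gave a family of MDPs on which a term of this size is unavoidable. That leaves the instance-dependent question:

> *Given the gaps and visitation probabilities of an instance, how many episodes do its near-optimal actions really cost?*

The answer is already unexpected at horizon one, where navigation plays no role. The cost is a fractional power of $|\mathrm{OPT}(\epsilon)|$, and the power depends on arbitrarily high moments of the gaps.

### 1.1 Our Contributions

- *The exact price of near-optimal actions.* We define the *certificate degree* $k$ of a distribution of gaps. For uniform contextual bandits with gaps $O(\epsilon)$, we prove under a regularity condition that $\Omega(|\mathrm{OPT}(\epsilon)|^{1-1/k}\log^{1/k}(1/\delta)/\epsilon^2)$ episodes are necessary (Theorem 2). For two actions we compute $k$ and show that infinitely many exponents occur (Theorem 3).
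- *An algorithm that attains it.* Our algorithm, Mocert, matches the lower bound up to a constant without knowing $k$. When $k$ is finite, it certifies a policy with $o(1/\epsilon^2)$ samples per state at constant confidence.
- *Ties decide whether the term can be removed.* For general MDPs we obtain a bound in which only exactly tied actions are charged beyond $\sum1/(\Delta\epsilon)$ (Theorem 4). We show that their charge must be almost linear (Theorem 5).

**A Motivating Example.** Take $S$ equally likely states with two actions each. In the three instances below every pair is near-optimal, and $\mathcal C(\mathcal M,\epsilon)=\Theta(S/\epsilon^2)$.

**Proposition 1 (Informal).** *At constant confidence, the optimal numbers of episodes are as follows.*

| Gaps | Episodes |
|---|---|
| $\epsilon$ in every state | $\Theta(S^{1/2}/\epsilon^2)$ |
| $4\epsilon$ in a quarter of the states, $\epsilon$ elsewhere | $\Theta(S^{5/6}/\epsilon^2)$ |
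| $4\epsilon$ in every state | $\Theta(S/\epsilon^2)$ |

Acting at random loses half the mean gap. In the first instance, the learner can estimate the mean squared gap by pooling the states, and conclude that random play is good enough. In the third, it must learn the better action in many states.

In the second instance random play loses only $7\epsilon/8$, but the root mean square gap exceeds $2\epsilon$. There is a competing instance on which random play fails and the second and fourth moments of the gaps are the same. The sixth moment is the first that excludes every such competitor, and estimating it takes $S^{5/6}/\epsilon^2$ episodes.

### 1.2 Organization

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines the certificate degree and states the main result. Section 5 treats the removal of the near-optimal term. Section 6 presents Mocert and outlines the proofs, and Section 7 lists what remains open. Complete proofs are in the appendices.

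## 2 Related Work

**Instance-Dependent PAC Bounds.** After Moca, bounds based on policy gaps and experiment design were obtained by Wagenmaker and Jamieson (2022), Al-Marjani et al. (2023a) and Narang et al. (2024). Li et al. (2022) did so for contextual bandits. The sharpest of these multiply a design value by $\log(|\Pi|/\delta)$, where $\Pi$ is the policy class. On the instances of Section 4, the design value is $\Theta(1/\epsilon^2)$ and $\log|\Pi|=S\log A$. The resulting bound is $\widetilde O((S+\log\frac1\delta)/\epsilon^2)$.

**Lower Bounds.** Li et al. (2022) and Al-Marjani et al. (2023b) bound the coefficient of $\log\frac1\delta$ from below, and Tirinzoni et al. (2022) treat deterministic MDPs. Kone and Jamieson (2026) study optimal policy identification as $\delta\to0$. On our instances the coefficient of $\log\frac1\delta$ does not grow with $S$, so such results cannot detect the exponents we find.

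Tirinzoni et al. (2023) construct an MDP with many optimal actions that requires $\Omega(SA\log(1/\delta)/\epsilon^2)$ episodes. This shows that the near-optimal term is tight in the worst case. Our lower bounds arise from a different mechanism, which also operates when every state is hard to reach.

**Moderate Confidence and Verification.** Averaging over relabelings of one instance is an established way to prove bandit lower bounds at moderate confidence (Simchowitz et al., 2017). Katz-Samuels and Jamieson (2020) separate finding a good arm from verifying it. Xu et al. (2021) show that ties carry a special cost in regret minimization, and Theorem 4 is a PAC counterpart of their upper bound.

**Moment Matching and Tolerant Testing.** Our methods descend from work on estimating the $\ell_1$ norm (Lepski et al., 1999; Cai and Low, 2011) and on tolerant testing (Canonne et al., 2022; Kania et al., 2025). Those results are minimax over norm balls, whereas we find the rate at a given distribution of gaps. Sample sizes of the form $n^{1-1/k}$ arise from $k$th moments in Raskhodnikova et al. (2009) and Kong and Valiant (2018). Kong et al. (2020) estimate the optimal value of a linear contextual bandit from sublinearly many samples.

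We use classical duality and quadrature for moment problems (Isii, 1962; Karlin and Studden, 1966), and a $\chi^2$ calculation modeled on Wu and Yang (2020). To handle relabelings, we follow the permanent method of Han and Niles-Weed (2024).

## 3 Preliminaries

**Notation.** Logarithms are natural, $L:=\log(1/\delta)$, and $\|\cdot\|$ is the Euclidean norm. Throughout, $\epsilon\in(0,1)$ and $A\ge2$.

**Markov Decision Processes.** An episodic MDP $\mathcal M$ has $S$ states, $A$ actions and horizon $H$. Its initial distribution $P_0$, its kernels, and its reward distributions on $[0,1]$ are unknown. We write $Q^\pi_h,V^\pi_h,Q^\star_h,V^\star_h$ for the usual value functions. Policy $\pi$ visits $(s,a)$ at step $h$ with probability $w^\pi_h(s,a)$, and visits $s$ with probability $w_h^\pi(s)$. Let $W_h(s)=\sup_\pi w^\pi_h(s)$.

**Gaps.** Let $\Delta_h(s,a)=V^\star_h(s)-Q^\star_h(s,a)$. An optimal action is *tied* if its state and step have another optimal action. The effective gap $\widetilde\Delta_h(s,a)$ equals $\Delta_h(s,a)$, except that a unique optimal action receives the smallest positive gap at $(s,h)$. The near-optimal set is
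$$\mathrm{OPT}(\epsilon)=\{(s,a,h):W_h(s)\widetilde\Delta_h(s,a)\le3\epsilon\}.$$

**The Best Gap-Visitation Bound.** An algorithm is $(\epsilon,\delta)$-PAC if, on every MDP with the given $S,A,H$, it stops and returns an $\epsilon$-optimal policy with probability at least $1-\delta$. The policy may be stochastic.

A *relabeling* permutes the states and, separately in each state, the actions. Two MDPs are *equivalent* if, after a relabeling, they have the same initial distribution, kernels and gaps. Let $K^\star(\mathcal M,\epsilon,\delta)$ be the least $K$ such that some $(\epsilon,\delta)$-PAC algorithm stops within $K$ episodes, with probability at least $1-\delta$, on every MDP equivalent to $\mathcal M$.

The algorithm in this definition may be designed for $\mathcal M$. Any valid guarantee that depends only on gaps and visitation probabilities, and not on labels, is therefore at least $K^\star$. This includes guarantees stated through policy gaps.

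**Contextual Bandits and Profiles.** A *contextual bandit* is an MDP with $H=1$. It is *uniform* if $P_0$ is uniform. Writing $r(s,a)$ for the mean reward, the *type* of state $s$ is the vector $x_s$ with coordinates
$$x_{s,a}=\frac1\epsilon\Big(r(s,a)-\frac1A\sum_b r(s,b)\Big).$$
It lies in $\mathcal V=\{x\in\mathbb R^A:\sum_ax_a=0\}$ and is determined by the gaps. The *profile* $\nu_{\mathcal M}$ is the law of the type of a uniformly random state, with its coordinates randomly permuted. Define
$$\varphi(x)=\max_ax_a-\frac1A\sum_ax_a\qquad(x\in\mathbb R^A).$$
In a uniform contextual bandit, acting uniformly at random has suboptimality $\epsilon\int\varphi\,d\nu_{\mathcal M}$.

## 4 The Price of Near-Optimal Actions

**Definition 4.1 (Certificate Degree).** For a compactly supported distribution $\nu$ on $\mathcal V$, let
$$U_j(\nu)=\inf\Big\{\int p\,d\nu:\ p\text{ is a polynomial of degree at most }j,\ p\ge\varphi\text{ on }\mathcal V\Big\}.$$
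The *certificate degree* $k(\nu)$ is the least $j$ with $U_j(\nu)<1$, or $\infty$ if there is none. We call $\nu$ *regular* in either of two cases:

1. $\int\varphi\,d\nu>1$.
2. $k=k(\nu)$ is finite, $U_{k-1}(\nu)>1$, and no nonzero nonnegative polynomial on $\mathcal V$ of degree less than $k$ vanishes on the support of $\nu$.

No affine function majorizes $\varphi$, so $U_1=\infty$ and $k\ge2$. The degree is finite exactly when $\int\varphi\,d\nu<1$ (Lemma A.1). The condition on the support holds whenever the support has nonempty interior in $\mathcal V$. We will see that it always holds for $A=2$.

**Theorem 2.** *Fix $A$ and $B$. For each large $S$, let $\epsilon\le1/S$ and $e^{-S}\le\delta\le1/30$, and let $\mathcal M$ be a uniform contextual bandit whose types have norm at most $B$. Suppose that $\nu_{\mathcal M}\to\nu$ weakly as $S\to\infty$. With $k=k(\nu)$ and $1/\infty=0$, put*
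$$K_k=\frac{S^{1-1/k}\log^{1/k}(1/\delta)}{\epsilon^2}.$$

*(a) Mocert is $(\epsilon,\delta)$-PAC on all contextual bandits. On $\mathcal M$ it stops within $O(K_k)$ episodes with probability at least $1-\delta$.*

*(b) If $\nu$ is regular, then $K^\star(\mathcal M,\epsilon,\delta)=\Theta(K_k)$.*

*The constants depend only on $A$, $B$ and $\nu$. Mocert does not know $B$, $\nu$ or $P_0$.*

For large $S$ these instances have $|\mathrm{OPT}(\epsilon)|=SA$. Theorem 2 thus identifies the correct power of $|\mathrm{OPT}(\epsilon)|$.

### 4.1 Interpreting the Certificate Degree

For two actions, write $\Delta(s)=|r(s,1)-r(s,2)|$, and let $\mu$ be the limiting law of $(\Delta(s)/\epsilon)^2$. Let $(y_i,c_i)$ be the nodes and weights of the $r$-point Gauss quadrature rule for $\mu$, which is exact for polynomials of degree at most $2r-1$. If $\mu$ has at most $r$ support points, take the rule to be $\mu$ itself. Define
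$$G_r=\sum_ic_i\sqrt{y_i},\qquad G_0=\infty.$$
In units of $\epsilon$, $G_1$ is the root mean square gap, and $G_r$ decreases to the mean gap.

**Theorem 3.** *In the setting of Theorem 2 with $A=2$, if $G_r<2<G_{r-1}$, then*
$$K^\star(\mathcal M,\epsilon,\delta)=\Theta\Big(S^{\frac{4r-3}{4r-2}}\,\log^{\frac1{4r-2}}(1/\delta)\,/\,\epsilon^2\Big).$$
*If the limiting mean of $\Delta(s)/\epsilon$ exceeds $2$, then $K^\star=\Theta(S/\epsilon^2)$. Every one of these rates occurs among instances whose gaps all lie in $[1.9\epsilon,2.1\epsilon]$.*

The only two-action profiles left out are those where some $G_r$, or their limit, equals $2$. Proposition 1 is a special case: its second instance has $G_1=\sqrt{19}/2$ and $G_2=7/4$.

Two consequences concern the form a sharp bound can take. A bound that never increases with the gaps, such as $\mathcal C$, must lose a factor of order $\sqrt S$ on the first instance of Proposition 1. A bound that changes by only a constant factor when the gaps do must lose the same factor.

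**Remark 4.1 (A Single Instance).** The lower bound uses only the relabelings of one instance, with rewards $\mathrm{Bernoulli}(\frac12+\epsilon x_{s,a})$. It holds even if the learner knows $P_0$. Up to a constant, it also bounds the expected stopping time on a random relabeling.

**Remark 4.2 (Dependence on $\delta$).** All the rates meet at $\log\frac1\delta=S$, where they equal $\log(1/\delta)/\epsilon^2$. On these instances, the scaling predicted by the $\delta\to0$ theory begins only when $\delta$ is exponentially small in $S$.

## 5 Removing the Near-Optimal Term

Wagenmaker et al. (2022) bound $\mathcal C_1$ by $\sum1/(\epsilon\max\{\widetilde\Delta,\epsilon\})$. They ask for a guarantee of the form $\sum_{\Delta>0}\log(1/\delta)/(\Delta\epsilon)$, with no near-optimal term. A modification of their algorithm shows that exact ties are the only obstacle.

**Theorem 4.** *There is an $(\epsilon,\delta)$-PAC algorithm that, on every tabular MDP, stops with probability at least $1-\delta$ within*
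$$\widetilde O\bigg(H^4\log\frac2\delta\sum_{s,a,h}\frac1{\epsilon\max\{\widetilde\Delta_h(s,a),\epsilon\}}\bigg)+\frac{\mathrm{poly}(S,A,H,\log\frac1\epsilon,\log\frac1\delta)}\epsilon$$
*episodes. Here $\widetilde O$ hides powers of $\log(SAH/\epsilon)$.*

The sum is at most $2\sum_{\Delta>0}1/(\Delta\epsilon)$, plus $1/\epsilon^2$ for each tied action. Could the charge for ties be lowered? Theorem 3 makes this plausible, since an instance in which all actions are tied costs only $\sqrt S/\epsilon^2$. However, a vanishing fraction of untied states destroys that saving.

**Instance Class 5.1.** Fix an integer $j\ge3$ and set $R=S^{1/j}$. In a uniform two-action contextual bandit, for each $i=1,\dots,j$, give $\lceil5\cdot2^jS/R^2\rceil$ states the gap $2\sqrt i\,R\epsilon$. In all other states the two actions are tied.

**Theorem 5.** *Let $\alpha\in(0,1)$, $j\ge3/\alpha$ and $\zeta=1/(3j)$. For all large $S$ and all $\epsilon\le1/S$, every policy in Instance Class 5.1 is $S^{-\zeta}\epsilon$-optimal. Nevertheless, for $\delta\le1/30$,*
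$$K^\star(\mathcal M,\epsilon,\delta)\ge S^\zeta\bigg(\mathcal C_1(\mathcal M,\epsilon)+\sum_{\Delta(s,a)>0}\frac1{\Delta(s,a)\epsilon}+\frac{|\mathrm{OPT}(\epsilon)|^{1-\alpha}}{\epsilon^2}\bigg).$$

Take $\epsilon=S^{-C}$ with $C$ large. Then neither logarithmic factors nor an additive $\mathrm{poly}(S)/\epsilon$ term can turn the expression in parentheses into a valid bound. The theorem also shows that near-linear cost occurs far from the threshold, since every policy here is much better than required.

## 6 Algorithm and Proof Sketch

### 6.1 Algorithm Intuition

**Certifying with Moments.** If $p\ge\varphi$ and $\int p\,d\nu_{\mathcal M}<1$, then random play is $\epsilon$-optimal. With $m$ samples per pair, a type is observed with noise of order $\lambda^{-1/2}$, where $\lambda=m\epsilon^2$. A moment of degree $k$, averaged over $S$ states, should then have error $\lambda^{-k/2}\sqrt{L/S}$. This is small once $\lambda\gtrsim(L/S)^{1/k}$, which gives the rate $K_k$.

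**Keeping the Estimates Bounded.** Products of sample means have heavy tails. The algorithm must also be correct on instances with very large types. We therefore pass the samples through a bounded transform, similar to the characteristic-function statistics of Carpentier and Verzelen (2019). Its bias is controlled by the second moment of the profile, which we estimate separately.

### 6.2 Detailed Algorithm Description

Mocert cycles through the actions in each state. We say that $J$ *cycles are complete* once every pair has been sampled $J$ times. Let $R_j(s,a)$ be the $j$th reward of $(s,a)$, and put
$$D_j(s,a)=R_j(s,a)-\frac1A\sum_{a'}R_j(s,a')\in[-1,1].$$

For integers $d\ge2$ and $n\ge1$, *test $(d,n)$* has parameters
$$m=\Big\lceil\frac{2^n(L/S)^{1/d}}{\epsilon^2}\Big\rceil,\quad\lambda=m\epsilon^2,\quad\iota=L+(d+n+5)\log(2A),\quad\rho=\sqrt{\iota/S}.$$
It splits the first $dm$ cycles into batches $I_1,\dots,I_d$ of size $m$ and computes
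$$\xi_b(s,a)=\frac1{\sqrt\lambda}\operatorname{Im}\prod_{j\in I_b}\Big(1+\frac{\mathrm i\,D_j(s,a)}{\sqrt m}\Big),\qquad Z_b(s,a)=\frac1{\sqrt m}\sum_{j\in I_b}D_j(s,a).$$
For a word $\omega=(a_1,\dots,a_l)$ of length $|\omega|=l\in\{1,\dots,d\}$, write $x^\omega=x_{a_1}\cdots x_{a_l}$. Set
$$\widehat M_\omega=\frac1S\sum_s\prod_{b=1}^l\xi_b(s,a_b),\qquad\widehat v_a=\frac1{\lambda S}\sum_sZ_1(s,a)Z_2(s,a).$$
For a polynomial $p=p_0+\sum_\omega p_\omega x^\omega$ of degree at most $d$, define
$$\widehat U(p)=p_0+\sum_\omega\Big(p_\omega\widehat M_\omega+2\rho|p_\omega|(e/\lambda)^{|\omega|/2}\Big)+12\sqrt\lambda\sum_a\Big(\widehat v_a+\frac{3\rho}\lambda\Big).$$
The test *passes* if $\widehat U(p)\le1-2\sqrt\epsilon$ for some such $p$ with $p\ge\varphi$ on $\mathbb R^A$.

**Algorithm 1: Moment Certification (Mocert)**

1. If $\epsilon>1/16$, run Moca and return its output.
2. Observe $\lceil32S\log(8S/\delta)/\epsilon\rceil$ episodes. If the frequency of some state differs from $1/S$ by more than $\sqrt\epsilon/(2S)$, run Moca with confidence $\delta/4$ and return its output.
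3. Begin cycling, with fresh samples. Perform each test with $\rho\le1/4$ as soon as its cycles are complete. If one passes, return the uniformly random policy.
4. Once $m_\star=\lceil16(\log(3A)+\log(4/\delta)/S)/\epsilon^2\rceil$ cycles are complete, return the policy that is greedy for those samples.

### 6.3 Sketch of the Lower Bound

If no certificate of degree $k-1$ exists, duality gives a profile $\nu'$ with the same moments below degree $k$ on which random play fails. We compare three experiments: a random relabeling of $\mathcal M$, independent types from $\nu_{\mathcal M}$, and independent types from $\nu'$.

When $\lambda$ is small, the first two are close in total variation. The last two have Rényi divergence $O(S\lambda^k)$. In the third, the learner knows too little about any state to do much better than random play, so it can stop only with probability $O(\delta)$. Stopping early on $\mathcal M$ therefore forces $S\lambda^k\gtrsim L$.

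## 7 Conclusion

The cost of near-optimal actions is not determined by their number, and it is not monotone in their gaps. For regular profiles of uniform contextual bandits, it is determined by the certificate degree. Several questions remain.

- We have no matching lower bound for irregular profiles. With three or more actions, these include profiles supported on the zeros of a low-degree nonnegative polynomial.
- Our exact rates concern horizon one and uniform $P_0$. When the learner can steer, it may concentrate on a random subset of states, and the exponents may change.
- We have not studied the running time of Mocert, or the growth of the constants with $A$ and $k$.

## References

Al-Marjani, A., Tirinzoni, A., and Kaufmann, E. Active coverage for PAC reinforcement learning. arXiv:2306.13601, 2023a.

Al-Marjani, A., Tirinzoni, A., and Kaufmann, E. Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638, 2023b.

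Cai, T. and Low, M. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

Canonne, C., Jain, A., Kamath, G., and Li, J. The price of tolerance in distribution testing. *COLT*, 2022.

Carpentier, A. and Verzelen, N. Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.*, 2019.

Han, Y. and Niles-Weed, J. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

Isii, K. On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.*, 1962.

Kakade, S. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, UCL, 2003.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

Karlin, S. and Studden, W. *Tchebycheff Systems*. Interscience, 1966.

Katz-Samuels, J. and Jamieson, K. The true sample complexity of identifying good arms. *AISTATS*, 2020.

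Kone, C. and Jamieson, K. Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921, 2026.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

Kong, W., Valiant, G., and Brunskill, E. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

Li, Z., Ratliff, L., Nassif, H., Jamieson, K., and Jain, L. Instance-optimal PAC algorithms for contextual bandits. arXiv:2207.02357, 2022.

Narang, A., Wagenmaker, A., Ratliff, L., and Jamieson, K. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856, 2024.

Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

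Simchowitz, M., Jamieson, K., and Recht, B. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

Tirinzoni, A., Al-Marjani, A., and Kaufmann, E. Near instance-optimal PAC reinforcement learning for deterministic MDPs. arXiv:2203.09251, 2022.

Tirinzoni, A., Al-Marjani, A., and Kaufmann, E. Optimistic PAC reinforcement learning: the instance-dependent view. *ALT*, 2023. arXiv:2207.05852.

Wagenmaker, A. and Jamieson, K. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. arXiv:2207.02575, 2022.

Wagenmaker, A., Simchowitz, M., and Jamieson, K. Beyond no regret: Instance-dependent PAC reinforcement learning. *COLT*, 2022. arXiv:2108.02717.

Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

Xu, H., Ma, T., and Du, S. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. arXiv:2102.04692, 2021.

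## A Interpreting the Certificate Degree

**Lemma A.1.** *$U_j(\nu)$ decreases to $\int\varphi\,d\nu$ as $j\to\infty$.*

*Proof.* Let $\nu$ be supported in the ball of radius $B>0$. Choose a polynomial $q$ within $\eta$ of $\varphi$ on the ball of radius $3B$. For large $l$, the polynomial $q+\eta+(\|x\|/2B)^{2l}$ majorizes $\varphi$ everywhere. Its integral is at most $\int\varphi\,d\nu+2\eta+4^{-l}$. ∎

Call a distribution on $\mathcal V$ *exchangeable* if it is invariant under permutations of the coordinates. Such a distribution has mean zero.

**Lemma A.2.** *In the setting of Theorem 2, let $\nu$ be regular with $k<\infty$. There are $\eta>0$ and a finite set $F\subset\mathcal V$ with the following property. For all large $S$, some exchangeable distribution $\nu'$ on $F$ has the same moments of degree less than $k$ as $\nu_{\mathcal M}$, and satisfies $\int\varphi\,d\nu'\ge1+\eta$.*

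*Proof.* Let $\Phi(x)$ list the monomials of degrees $1,\dots,k-1$ in linear coordinates on $\mathcal V$, and let $b=\int\Phi\,d\nu$. Choose $t$ with $1<t<U_{k-1}(\nu)$. We claim that $(b,t)$ is an interior point of
$$\mathcal K=\operatorname{conv}\{(\Phi(x),y):x\in\mathcal V,\ y\le\varphi(x)\}.$$
Otherwise there is a nonzero $(c,\beta)$ with $\langle c,\Phi(x)-b\rangle+\beta(t-y)\ge0$ whenever $y\le\varphi(x)$. Letting $y\to-\infty$ shows that $\beta\ge0$.

If $\beta=0$, then $\langle c,\Phi-b\rangle$ is a nonzero nonnegative polynomial of degree less than $k$ with $\nu$-integral zero. It vanishes on the support, contrary to regularity. If $\beta>0$, then $t+\langle c,\Phi-b\rangle/\beta$ majorizes $\varphi$ and has integral $t<U_{k-1}$, which is impossible. This proves the claim.

So $(b,t)$ is interior to a simplex with vertices in $\mathcal K$. These vertices are convex combinations involving finitely many points $x$. Let $F$ consist of those points and their coordinate permutations.

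For large $S$ the simplex contains $(\int\Phi\,d\nu_{\mathcal M},t)$. This gives a distribution on $F$ with the required moments and with $\varphi$-integral at least $t$. Averaging it over coordinate permutations preserves both properties. ∎

**Lemma A.3.** *If $A=2$ and $4r-2\le j\le4r+1$, then $U_j(\nu)=G_r/2$.*

*Proof.* Write a type as $(t,-t)$. Then $\varphi=|t|$, and $y=4t^2$ has law $\mu$. By symmetry it suffices to consider even majorants, written as $q(y)/2$. Hence $2U_j$ is the infimum of $\int q\,d\mu$ over polynomials with $q\ge\sqrt y$ on $[0,\infty)$ and $\deg q\le\lfloor j/2\rfloor\in\{2r-1,2r\}$.

For the upper bound, fix $\theta>0$. Let $q$ be the Hermite interpolant matching $f(y)=\sqrt{y+\theta}$ and its derivative at the $r'\le r$ nodes. It has degree at most $2r'-1$. For each $y\ge0$ there is $y'\ge0$ with
$$f(y)-q(y)=\frac{f^{(2r')}(y')}{(2r')!}\prod_i(y-y_i)^2\le0.\tag{A.1}$$
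Exactness of the rule gives $\int q\,d\mu=\sum_ic_i\sqrt{y_i+\theta}$, which tends to $G_r$ as $\theta\to0$.

The lower bound is immediate if $\mu$ has at most $r$ support points. Otherwise, take a majorant $q$ of degree at most $2r$. Its coefficient $c$ of $y^{2r}$ is nonnegative. Write $q=c\prod_i(y-y_i)^2+q_1$ with $\deg q_1\le2r-1$. Since the weights are positive,
$$\int q\,d\mu\ge\int q_1\,d\mu=\sum_ic_iq(y_i)\ge G_r.\qquad∎$$

*Proof of Theorem 3.* Suppose that $G_r<2<G_{r-1}$. Lemma A.3 gives $k=4r-2$ and $U_{k-1}=G_{r-1}/2>1$. Since $G_{r-1}\ne G_r$, the law $\mu$ has at least $r$ support points, so $\nu$ has at least $2r-1$. A nonzero nonnegative polynomial vanishing at all of them has degree at least $4r-2$. Thus $\nu$ is regular, and Theorem 2 applies. If the mean of $\Delta/\epsilon$ exceeds $2$, then $\int\varphi\,d\nu>1$, and Theorem 2 applies with $k=\infty$.

To realize a given $r\ge2$, take a gap law with exactly $r$ atoms, all in $[1,1.01]$. Then $G_r$ is its mean. The nodes of the $(r-1)$-point rule are positive, so (A.1) holds for $y>0$ with $\theta=0$, and it is strict away from the nodes. Some atom is not a node, so $G_{r-1}>G_r$.

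Both quantities scale linearly with the gaps. Rescale so that $G_r$ is slightly below $2$ and $G_{r-1}>2$. Constant gaps $1.9\epsilon$ and $2.1\epsilon$ give the exponents $1/2$ and $1$. ∎

## B Lower Bounds

### B.1 A Moment-Matching Bound

**Proposition 6.** *Let $\mathcal M$ be a uniform contextual bandit with profile $\nu_0$, let $\nu'$ be a finitely supported exchangeable distribution on $\mathcal V$, and let $k\ge2$ and $\eta>0$. Assume that:*

- *both distributions are supported in the ball of radius $B\le1/(4\epsilon)$;*
- *their moments of degree less than $k$ agree;*
- *$\int\varphi\,d\nu'\ge1+\eta$ and $\int\|x\|^2d\nu'\le\sigma^2$;*
- *$\delta\le1/30$ and $L\le\eta^2S/(8B^2)$.*

*Suppose that $m\ge6\log(20S)$ is an integer and that $\lambda=m\epsilon^2$ satisfies*
$$\lambda\le\min\Big\{\frac1{128B^2},\ \frac1{4B^2}\Big(\frac L{7S}\Big)^{1/k},\ \frac{\eta^2}{144\sigma^4}\Big\}.$$
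*Then $K^\star(\mathcal M,\epsilon,\delta)>\lfloor mS/2\rfloor$.*

We use one external inequality.

**Lemma B.1** (Han and Niles-Weed, 2024, Section 1.2). *If an $S\times S$ matrix $G$ is positive semidefinite and doubly stochastic, with eigenvalues $1=\beta_1>\beta_2\ge\dots\ge\beta_S$, then*
$$\operatorname{per}(G)\le\frac{S!}{S^S}\prod_{i\ge2}\frac1{1-\beta_i}.$$

*Proof of Proposition 6.* Give a state of type $x$ the rewards $\mathrm{Bernoulli}(\frac12+\epsilon x_a)$. Encode the first $m$ rewards of each action in state $s$ as $Y_s\in\{\pm1\}^{A\times m}$. Let $\mathbb E_0$ denote expectation under uniform signs. Relative to that law, $Y_s$ has density
$$f_x(y)=\prod_{a,j}(1+2\epsilon x_ay_{aj}).$$
Write $f_{\nu_0}$ and $f_{\nu'}$ for the mixtures, and put $u=4\lambda B^2\le1/32$. Then
$$\mathbb E_0f_x^2\le e^{4\lambda\|x\|^2}\le e^u,\qquad f_{\nu_0},f_{\nu'}\ge e^{-u}.\tag{B.1}$$
The second bound follows from Jensen's inequality, from $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and from both distributions having mean zero.

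Consider three laws of $Y=(Y_s)_s$. Under $\mathbb P_1$, the types are those of a uniformly random relabeling of $\mathcal M$. Under $\mathbb P_2$ they are i.i.d. from $\nu_0$, and under $\mathbb P_3$ they are i.i.d. from $\nu'$.

**Comparing $\mathbb P_1$ and $\mathbb P_2$.** Let $g_s$ be the average of $f_x$ over the coordinate permutations of $x_s$, so that $f_{\nu_0}=\frac1S\sum_sg_s$. The matrix
$$G_{ss'}=\frac1S\,\mathbb E_0[g_sg_{s'}/f_{\nu_0}]$$
is positive semidefinite and doubly stochastic. By (B.1) its trace is at most $e^{2u}$, so its eigenvalues other than the first sum to at most $e^{1/16}-1<0.065$. Expanding the square of the likelihood ratio and applying Lemma B.1,
$$1+\chi^2(\mathbb P_1\|\mathbb P_2)=\frac{S^S}{S!}\operatorname{per}(G)\le\frac1{1-0.065}.$$
Hence $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\frac12\sqrt{\chi^2}<0.15$.

**Comparing $\mathbb P_2$ and $\mathbb P_3$.** Expand $f_{\nu_0}-f_{\nu'}$ in the orthonormal basis of products of signs. The coefficient of a set $J$ of entries is $(2\epsilon)^{|J|}\int\prod_{(a,j)\in J}x_a\,d(\nu_0-\nu')$. A sum of squares over sets of size $l$ is at most $1/l!$ times the corresponding sum over all ordered $l$-tuples. Therefore
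$$\mathbb E_0(f_{\nu_0}-f_{\nu'})^2\le\sum_{l\ge k}\frac{(4\lambda)^l}{l!}\Big\|\int x^{\otimes l}d(\nu_0-\nu')\Big\|^2\le4\sum_{l\ge k}\frac{u^l}{l!}\le2e^uu^k.$$
By (B.1), each state contributes $\chi^2$ divergence at most $2e^{2u}u^k\le3u^k$. Thus
$$1+\chi^2(\mathbb P_2\|\mathbb P_3)\le e^{3Su^k}\le\delta^{-3/7}.$$

**Transferring an early stop.** Put $K=\lfloor mS/2\rfloor$. Suppose that an $(\epsilon,\delta)$-PAC algorithm stops within $K$ episodes with probability at least $0.95$ on the random relabeling. This is the case if $K^\star\le K$.

Let $\Xi$ consist of the sequence of states and the algorithm's internal randomness. It is independent of the types and of $Y$, and has the same law in all three experiments. Let $E$ be the event that the algorithm stops within $K$ episodes and that no state occurs more than $m$ times among the first $K$ states. Both $E$ and the output on $E$ are functions of $(Y,\Xi)$.

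By a Chernoff bound, some state occurs more than $m$ times with probability at most $Se^{-m/6}\le0.05$. So $\mathbb P_1(E)\ge0.9$ and $\mathbb P_2(E)\ge3/4$. By Cauchy–Schwarz and $\delta\le1/30$,
$$\mathbb P_3(E)\ge\tfrac9{16}\delta^{3/7}>3\delta.\tag{B.2}$$

**An early stop is unsafe under $\mathbb P_3$.** In the third experiment, define
$$\bar x_s=\mathbb E[x_s\mid Y_s],\qquad\psi_s=\mathbb E[\varphi(x_s)\mid Y_s]-\varphi(\bar x_s)\in[0,B].$$
Since $\nu'$ has mean zero, (B.1) gives
$$\mathbb E\|\bar x_s\|=\mathbb E_0\Big\|\int x(f_x-1)\,d\nu'\Big\|\le\int\|x\|\big(e^{4\lambda\|x\|^2}-1\big)^{1/2}d\nu'\le3\sqrt\lambda\,\sigma^2\le\frac\eta4.$$
Hence $\mathbb E\psi_s\ge1+3\eta/4$. By Hoeffding's inequality, the event $E'=\{\frac1S\sum_s\psi_s\ge1+\eta/2\}$ fails with probability at most $e^{-S\eta^2/(8B^2)}\le\delta$.

Condition on a value of $(Y,\Xi)$ in $E\cap E'$. This fixes the output $\widehat\pi$ and leaves the types independent. The suboptimality of $\widehat\pi$, divided by $\epsilon$, is
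$$\frac1S\sum_s\big(\varphi(x_s)-\langle\widehat\pi(\cdot\mid s),x_s\rangle\big).$$
Its conditional mean is at least $\frac1S\sum_s\psi_s\ge1+\eta/2$, and its conditional variance is at most $B^2/S$. By Chebyshev's inequality, it exceeds $1$ with probability at least $1-4B^2/(S\eta^2)\ge1/2$.

The algorithm errs with probability at most $\delta$ on every instance. So $\mathbb P_3(E\cap E')\le2\delta$ and $\mathbb P_3(E)\le3\delta$, which contradicts (B.2). ∎

### B.2 Proof of Theorem 2(b)

Equivalent instances have the same profile, so the upper bound follows from part (a). Note that $K^\star$ can only increase as $\delta$ decreases.

Suppose that $k<\infty$. Take $\nu'$ from Lemma A.2, and enlarge $B$ so that the ball contains $F$. For small constants $c,c'>0$ and $L\le c'S$, Proposition 6 applies with $\sigma=B$ and
$$m=\lfloor c(L/S)^{1/k}/\epsilon^2\rfloor.$$
Indeed, $\epsilon\le1/S$ gives $m\ge cS^{3/2}-1\ge6\log(20S)$ for large $S$. This proves $K^\star=\Omega(K_k)$. For $c'S<L\le S$, use the bound at $L=c'S$, which has the same order.

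If $\int\varphi\,d\nu>1$, take $\nu'=\nu_{\mathcal M}$ and $\delta=1/30$. All moments agree, so we may apply Proposition 6 with a degree $k'$ so large that $(L/7S)^{1/k'}\ge1/2$. This permits $m=\lfloor c/\epsilon^2\rfloor$ and gives $K^\star=\Omega(S/\epsilon^2)$. ∎

### B.3 Proof of Theorem 5

Constants in this proof depend on $j$, and it suffices to treat $\delta=1/30$. Write types as $(t,-t)$, and let $\mu_0$ be the law of $t^2$. It has mass at least $5\cdot2^j/R^2$ at each $iR^2$ with $1\le i\le j$. For large $S$ it has mass at least $1/2$ at zero, and $R\ge3$.

Let $q_0,\dots,q_j$ be the Lagrange basis polynomials for the nodes $0,\dots,j$. For $z\in[0,1]$, the product formula gives $0\le q_0(z)\le1$, and $|q_i(z)|\le z\binom ji/i\le2^jz$ for $i\ge1$. Writing $[y]$ for a unit mass at $y$, it follows that
$$\mu'=\mu_0+\frac12\Big([9]-\sum_{i=0}^jq_i(9/R^2)\,[iR^2]\Big)$$
is a probability distribution with mass at least $1/2$ at $9$. By Lagrange interpolation, it agrees with $\mu_0$ on polynomials of degree at most $j$.

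Let $\nu'$ be the exchangeable law with $t^2\sim\mu'$. It matches the moments of $\nu_{\mathcal M}$ below degree $k=2j+2$, and $\int\varphi\,d\nu'\ge3/2$. Its second moment equals that of $\nu_{\mathcal M}$, which is $O(1)$.

For large $S$, Proposition 6 applies with $\eta=1/2$, $B=\sqrt{2j}\,R$, $\sigma=O(1)$ and $m=\lfloor cS^{-1/k}/(R\epsilon)^2\rfloor$. We obtain
$$K^\star=\Omega\big(S^{1-2/j-1/(2j+2)}/\epsilon^2\big)=\Omega\big(S^{1-5/(2j)}/\epsilon^2\big).$$

On the other hand, the uniformly random policy shows that $\mathcal C_1\le2/(S\epsilon^2)$. There are $O(S/R^2)$ positive gaps, each at least $2R\epsilon$, so $\sum_{\Delta>0}1/(\Delta\epsilon)=O(S^{1-3/j}/\epsilon^2)$. Also $|\mathrm{OPT}(\epsilon)|^{1-\alpha}\le2S^{1-3/j}$. The ratio of $K^\star$ to the sum of the three terms is thus $\Omega(S^{1/(2j)})$, which exceeds $S^\zeta$ for large $S$.

Finally, no policy loses more than the mean gap, which is $O(\epsilon/R)$ and hence at most $S^{-\zeta}\epsilon$. ∎

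## C Analysis of Mocert

Regard all rewards $R_j(s,a)$ as drawn in advance. Fix a test $(d,n)$ with $\rho\le1/4$, on an arbitrary contextual bandit. Put $\widetilde x_{s,a}=\mathbb E\,\xi_1(s,a)$ and $v_a=\frac1S\sum_sx_{s,a}^2$.

**Lemma C.1.** *We have $|\xi_b(s,a)|\le\sqrt{e/\lambda}$ and $|\widetilde x_{s,a}-x_{s,a}|\le3\sqrt\lambda\,x_{s,a}^2$.*

*Proof.* The product defining $\xi_b$ has modulus at most $(1+1/m)^{m/2}\le\sqrt e$. With $z=\sqrt\lambda\,x_{s,a}$, its expectation is $(1+\mathrm iz/m)^m$. If $|z|\le1$, the binomial expansion shows that the imaginary part differs from $z$ by at most $\sinh|z|-|z|\le z^2$. If $|z|>1$, it differs by at most $\sqrt e+|z|\le3z^2$. Divide by $\sqrt\lambda$. ∎

**Lemma C.2.** *With probability at least $1-2^{-d-n}\delta/4$, for all words $\omega$ and actions $a$,*
$$\Big|\widehat M_\omega-\frac1S\sum_s\widetilde x_s^{\,\omega}\Big|\le2\rho\Big(\frac e\lambda\Big)^{|\omega|/2},\qquad\frac{v_a}2-\frac{3\rho}\lambda\le\widehat v_a\le\frac{3v_a}2+\frac{3\rho}\lambda.$$

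*Proof.* Batches and states are independent. By Lemma C.1 and Hoeffding's inequality, the first bound fails for a given word with probability at most $2e^{-\iota}$.

For the second, fix $(s,a)$. The variables $Z_1,Z_2$ are independent, have mean $z=\sqrt\lambda\,x_{s,a}$, and are $1$-sub-Gaussian about their mean. Let $g$ be an independent standard Gaussian. For $|t|\le1/4$,
$$\begin{aligned}\mathbb Ee^{tZ_1Z_2}&\le\mathbb Ee^{tzZ_1+t^2Z_1^2/2}=\mathbb Ee^{t(z+g)Z_1}\le\mathbb Ee^{t(z+g)z+t^2(z+g)^2/2}\\&\le e^{tz^2+t^2z^2}\,\mathbb Ee^{tzg+t^2g^2}\le e^{tz^2+|t|z^2/2+2t^2}.\end{aligned}$$
The last step uses $\mathbb Ee^{tzg+t^2g^2}=(1-2t^2)^{-1/2}\exp\big(t^2z^2/(2-4t^2)\big)$. Multiply over states and apply Markov's inequality with $t=\pm\rho$. Each side of the second bound then fails with probability at most $e^{2\iota-3\iota}=e^{-\iota}$.

There are at most $2A^d$ words. The total failure probability is at most $6A^de^{-\iota}\le2^{-d-n}\delta/4$. ∎

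*Proof of Theorem 2(a).* Assume that $\epsilon\le1/16$. With probability at least $1-\delta/4$, the bounds of Lemma C.2 hold for all tests.

**Checking uniformity.** By Bernstein's inequality, with probability at least $1-\delta/4$, the frequency of every state $s$ in Step 2 is within $\frac{\sqrt\epsilon}4(P_0(s)+1/S)$ of $P_0(s)$. On this event, a uniform $P_0$ passes the check. Moreover, any $P_0$ that passes satisfies $|P_0(s)-1/S|\le2\sqrt\epsilon/S$ for all $s$. In particular every state has positive probability, so cycling terminates.

**Correctness.** Suppose that a test passes with polynomial $p$. Since $|\varphi(x)-\varphi(x')|\le2\|x-x'\|_\infty$, Lemmas C.1 and C.2 give
$$\frac1S\sum_s\varphi(x_s)\le\frac1S\sum_sp(\widetilde x_s)+6\sqrt\lambda\sum_av_a\le\widehat U(p)\le1-2\sqrt\epsilon.$$
As $\varphi\ge0$, the uniformly random policy has suboptimality at most $\epsilon(1+2\sqrt\epsilon)(1-2\sqrt\epsilon)\le\epsilon$.

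For Step 4, let $\mathrm{err}_s$ be the largest error of an empirical mean in state $s$. Integrating Hoeffding's inequality gives $\mathbb E\exp(m_\star\mathrm{err}_s^2)\le3A$. So with probability at least $1-\delta/4$,
$$m_\star\sum_s\mathrm{err}_s^2\le S\log(3A)+\log(4/\delta).$$
This implies $\frac1S\sum_s\mathrm{err}_s\le\epsilon/4$. The greedy policy then loses at most $2\sum_sP_0(s)\,\mathrm{err}_s\le\epsilon$. Including the possible call to Moca, the total failure probability is at most $\delta$.

**Sample complexity.** Now let $\mathcal M$ be as in the theorem, and first suppose that $k<\infty$. Fix a majorant $p$ of degree at most $k$ with $\int p\,d\nu=1-4\eta<1$. Extend it to $\mathbb R^A$ by composing with the orthogonal projection onto $\mathcal V$. It still majorizes $\varphi$.

Consider test $(k,n)$. If $\lambda\le1$, the $\widetilde x_s$ lie in a fixed bounded set, on which $p$ is Lipschitz. Lemmas C.1 and C.2 then give
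$$\widehat U(p)\le\int p\,d\nu_{\mathcal M}+C\big(\sqrt\lambda+\rho\lambda^{-k/2}\big),$$
where $C$ depends only on $p$, $A$ and $B$. Since $L\ge1$ and $k\ge2$,
$$\rho\lambda^{-k/2}\le2^{-n}\sqrt{1+(k+n+5)\log(2A)}.$$
Fix $n$ so that this is at most $\eta/C$. We also have $\lambda\le2^n(L/S)^{1/k}+\epsilon^2$. So there is $c>0$ such that, for $L\le cS$ and large $S$,
$$\lambda\le1,\quad C\sqrt\lambda\le\eta,\quad\rho\le\tfrac14,\quad\int p\,d\nu_{\mathcal M}\le1-3\eta,\quad2\sqrt\epsilon\le\eta.$$
The test then passes, and Mocert needs at most $J=km=O(K_k/S)$ cycles. If $L>cS$ or $k=\infty$, Step 4 bounds the number of cycles by $J=m_\star=O(1/\epsilon^2)=O(K_k/S)$.

By a Chernoff bound, $\lceil2SAJ+8S\log(4S/\delta)\rceil$ episodes complete $J$ cycles with probability at least $1-\delta/4$. The logarithmic term and Step 2 together cost $O(S(L+\log S)/\epsilon)$. Since $\epsilon\le1/S$ and $1\le L\le S$, this is $O(\sqrt{SL}/\epsilon^2)=O(K_k)$. The three events used for the time bound fail with total probability at most $3\delta/4$. ∎

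## D Proof of Theorem 4

We keep the backward Monte Carlo elimination of Moca and its exploration routine. The changes are a rule that abandons hard-to-reach states early, and a count of the pairs that remain.

**Lemma D.1** (Wagenmaker et al., 2022, Appendix D, with sampling confidence $1/2$). *Given a set $\mathcal Z$ of pairs, a step $h$, and $\tau,\delta'\in(0,1)$, Learn2Explore runs for $\mathrm{poly}(S,A,H,\log\frac1\tau,\log\frac1{\delta'})/\tau$ episodes. It returns disjoint sets $\mathcal X_j\subseteq\mathcal Z$ and lists of policies $\Pi_j$, for $1\le j\le\lceil\log_2\frac1\tau\rceil$. With probability at least $1-\delta'$:*

1. *No policy visits $\mathcal Z\setminus\bigcup_j\mathcal X_j$ at step $h$ with probability greater than $\tau$.*
2. *With probability at least $1/2$, running each policy in $\Pi_j$ once visits each pair of $\mathcal X_j$ at least $|\Pi_j|/(8\cdot2^j|\mathcal Z|)$ times.*

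Let $\mathcal Y=\bigcup_j\mathcal X_j$. The *cover* chooses $j$ with probability proportional to $2^j$, and then plays a uniformly random member of $\Pi_j$. Since $\sum_j2^j\le4/\tau$, it visits each pair of $\mathcal Y$ with probability at least $\tau/(64|\mathcal Z|)$.

**The algorithm.** Put $\gamma_\ell=H2^{-\ell}$, and let $T$ be the least positive integer with $(T+1)\gamma_T\le\epsilon/H$. Then $T=O(\log(2H/\epsilon))$ and $\gamma_T\ge\epsilon/(2HT)$. Set
$$\tau_\ell=\gamma_T/\gamma_\ell,\qquad\iota=\log(6SAHT/\delta),\qquad n_\ell=\lceil32H^2\iota/\gamma_\ell^2\rceil.$$

Process $h=H,\dots,1$, so that $\widehat\pi$ is already fixed after step $h$. Initially all states are *open* and all actions *survive*. Let $\mathcal Z_\ell$ be the set of surviving pairs at open states after $\ell$ rounds. For $\ell=0,\dots,T-1$, if $\mathcal Z_\ell$ is nonempty, do the following.

1. Call Learn2Explore on $\mathcal Z_\ell$ with $\tau=\tau_\ell$ and $\delta'=\delta/(2HT)$, obtaining $\mathcal Y_\ell$ and a cover. Close every state that has a pair in $\mathcal Z_\ell\setminus\mathcal Y_\ell$.
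2. For $\lceil128|\mathcal Z_\ell|n_\ell/\tau_\ell\rceil$ episodes, follow the cover through step $h$ and $\widehat\pi$ afterwards. Estimate $Q^{\widehat\pi}_h(s,a)$ for each pair of $\mathcal Y_\ell$ from its first $n_\ell$ returns.
3. In each open state, discard the actions whose estimate is more than $\gamma_\ell/4$ below the best. Close the state if only one action survives.

Afterwards, let $\widehat\pi_h(s)$ be any surviving action.

By Chernoff, Hoeffding and union bounds, with probability at least $1-\delta$ all calls succeed, every pair in $\mathcal Y_\ell$ receives $n_\ell$ returns, and every estimate has error at most $\gamma_\ell/8$. We work on this event. By induction, the maximizers of $Q^{\widehat\pi}_h(s,\cdot)$ always survive, and every pair in $\mathcal Z_\ell$ is within $\gamma_\ell$ of the maximum.

**Correctness.** Let $\epsilon_h(s)=\max_aQ^{\widehat\pi}_h(s,a)-V^{\widehat\pi}_h(s)$. The states closed in Step 1 of round $\ell$ have $\epsilon_h(s)\le\gamma_\ell$. Their total probability under any policy is at most $\tau_\ell$, because the policy could be changed at step $h$ to play the uncovered actions. States closed in Step 3 have $\epsilon_h(s)=0$, and states that stay open have $\epsilon_h(s)\le\gamma_T$. Hence
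$$\sup_\pi\sum_sw^\pi_h(s)\epsilon_h(s)\le(T+1)\gamma_T\le\epsilon/H.$$
Apply the performance-difference lemma (Kakade, 2003) along the policy that follows $\pi$ before step $h$ and acts optimally from then on. For all $\pi$ and $h$, it gives
$$\sum_sw^\pi_h(s)\big(V^\star_h(s)-V^{\widehat\pi}_h(s)\big)\le\epsilon.\tag{D.1}$$
The case $h=1$ is the PAC guarantee.

**Counting the surviving pairs.** Fix $h$. Let $b(s)=\max_a(Q^\star_h-Q^{\widehat\pi}_h)(s,a)\ge0$ and $\Lambda=256\epsilon/\gamma_T$. By (D.1) at step $h+1$, every policy satisfies $\sum_sw^\pi_h(s)b(s)\le\epsilon$. For $h=H$ this is trivial, since $b=0$.

Call $s$ *biased* in round $\ell$ if $b(s)>\Lambda\gamma_\ell$. The cover visits biased states with probability at most $\epsilon/(\Lambda\gamma_\ell)=\tau_\ell/256$. It visits each pair of $\mathcal Y_\ell$ with probability at least $\tau_\ell/(64|\mathcal Z_\ell|)$. So at most $|\mathcal Z_\ell|/4$ pairs of $\mathcal Z_{\ell+1}\subseteq\mathcal Y_\ell$ lie at biased states.

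At any other state that remains open, every surviving action has
$$\Delta_h(s,a)\le\gamma_{\ell+1}+b(s)\le2\Lambda\gamma_\ell.$$
At least two actions survive there, so the same bound holds for $\widetilde\Delta_h(s,a)$. Writing $N(g)=|\{(s,a):\widetilde\Delta_h(s,a)\le g\}|$, we obtain
$$|\mathcal Z_{\ell+1}|\le N(2\Lambda\gamma_\ell)+|\mathcal Z_\ell|/4.$$

Divide by $\gamma_{\ell+1}=\gamma_\ell/2$ and sum over $\ell$. Since $2\Lambda\gamma_\ell\ge\epsilon$, summing a geometric series for each pair gives
$$\sum_{\ell\le T}\frac{|\mathcal Z_\ell|}{\gamma_\ell}\le\frac{2SA}H+4\sum_{\ell<T}\frac{N(2\Lambda\gamma_\ell)}{\gamma_\ell}\le18\Lambda\sum_{s,a}\frac1{\max\{\widetilde\Delta_h(s,a),\epsilon\}}.$$

Step 2 of round $\ell$ uses $O(H^2\iota|\mathcal Z_\ell|/(\gamma_\ell\gamma_T))$ episodes, and $\Lambda/\gamma_T\le1024H^2T^2/\epsilon$. Summing over rounds and steps, the total is
$$O\bigg(H^4T^2\iota\sum_{s,a,h}\frac1{\epsilon\max\{\widetilde\Delta_h(s,a),\epsilon\}}\bigg).$$
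There are at most $HT$ calls to Learn2Explore, each with $1/\tau_\ell\le2H^2T/\epsilon$. They contribute the lower-order term. ∎
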